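# Proximity Operators of Matrix Perspective Functions and their Completeness for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one evaluation of the proximity operator of the matrix perspective function, with a matrix in place of its vector argument, solves an arbitrary semidefinite program. The reduction uses a bounded number of products of matrices whose order is linear in the size of the program, and it loses only polynomially in accuracy. Conversely, an argument with $q$ columns can be handled by one semidefinite program of order $q$, up to logarithmic factors. Hardness extends to the noncommutative perspective of every non-affine operator convex function, to nuclear-norm-penalized multivariate regression, and to the positive semidefinite Procrustes problem with only two distinct singular values. We also prove, unconditionally, that no finite number of spectral decompositions of subexponential order solves the Procrustes problem. In this sense the open question of its analytic solution has a negative answer.

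## 1 Introduction

This paper determines how hard it is to evaluate the proximity operator of

$$\phi(\Omega,H)=\begin{cases}\frac12\operatorname{Tr}(H^T\Omega^\dagger H),&\Omega\succeq0,\ \operatorname{range}H\subset\operatorname{range}\Omega,\\ \infty,&\text{otherwise},\end{cases}$$

where $H\in\mathbb R^{p\times q}$ and $\Omega$ lies in the space $\mathbb S^p$ of symmetric matrices of order $p$. The function $\phi$ is closed, convex and positively homogeneous [6]. We write

$$\operatorname{prox}_{\psi}(y)=\arg\min_x\ \psi(x)+\tfrac12\|x-y\|^2,$$

and denote the projection onto a closed convex set $K$ by $P_K$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The positive and negative parts of a symmetric matrix $N$ are $N_+$ and $N_-$.

For $q=1$, Won [25] identified $\operatorname{prox}_\phi$ with a matrix nearness problem and expressed it through spectral decompositions and the root of one scalar equation. Reductions in the same spirit are available for perspectives with a scalar scale [8], including those of spectral functions [7]. One would like such a calculus when the scale and the argument are both matrices. We prove that it would amount to a solution of general semidefinite programming (SDP).

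### 1.1 Problems with a matrix argument

Three families of problems motivate the question.

**Multi-task learning** The penalty $\phi(\Omega,H)$ couples $q$ regression tasks through a shared matrix $\Omega$ [2]. Since $\|H\|_*=\min_\Omega\phi(\Omega,H)+\frac12\operatorname{Tr}\Omega$, it leads to the multivariate regression problem [26]

$$\min_X\ \tfrac12\|XA-Y\|_F^2+\gamma\|X\|_*.\tag{1}$$

**Semidefinite Procrustes problem** The nearness problem

$$\min_{\Omega\succeq0}\ \tfrac12\|\Omega A-Y\|_F^2\tag{2}$$

goes back to Allwright [1]. One spectral decomposition solves it when $A=I$. Gillis and Sharma reduce it to the case of a positive diagonal $A$, and record the analytic solution of that case as open [15, Remark 3.6].

**Noncommutative perspectives** If $f$ is operator convex on $(0,\infty)$, then

$$\Phi_f(\Omega,H)=\Omega^{1/2}f(\Omega^{-1/2}H\Omega^{-1/2})\Omega^{1/2},\qquad\Omega,H\succ0,$$

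is jointly convex [12]. Let $\phi_f$ be the closure of $\operatorname{Tr}\Phi_f$, and let $\mathcal K_f$ be the closure of $\{(\Omega,H,\Theta):\Theta\succeq\Phi_f(\Omega,H)\}$. Examples are the cones of the operator relative entropy and the matrix geometric means. Interior-point software supports these cones [16]. A splitting method would need to project onto them.

### 1.2 Contributions

We establish that 1) every SDP reduces to a single evaluation of $\operatorname{prox}_\phi$ (Theorem 2); 2) an evaluation with $q$ columns reduces to an SDP of order nearly linear in $q$, so the number of columns governs the difficulty (Theorem 3); 3) problems (1) and (2), and the operators $\operatorname{prox}_{\phi_f}$ and $P_{\mathcal K_f}$ for every non-affine $f$, are also SDP-hard (Theorems 4 and 5); 4) closed forms and polylogarithmic iteration counts are subject to lower bounds, one of them unconditional (Theorems 6 and 7).

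## 2 Reduction of semidefinite programming to matrix nearness

In this section we encode an SDP in a weighted projection onto the semidefinite cone. We start from the following normal form. A *system* of order $n$ with $s$ terms asks for $W\in\mathbb S^n$ such that

$$-I\preceq W\preceq I,\qquad\sum_{j=1}^sL_j^TWR_j=B,\tag{3}$$

where $L_j,R_j,B\in\mathbb R^{n\times n}$. Its *size* is an integer $\kappa\ge2$ bounding $n$ and the Frobenius norms of the data. An *$\epsilon$-solution* is a $W\in\mathbb S^n$ with $\|W\|_2\le1+\epsilon$ whose residual in the equation has Frobenius norm at most $\epsilon$.

A system can carry $\Theta(n^2)$ independent constraints, and five terms suffice to express the standard form of SDP.

**Lemma 1.** *Let $m\times m$ matrices $A_l$ be given as sums of $r$ rank-one matrices in total, for instance one per nonzero entry, and let $\rho\ge1$. The problem of finding $0\preceq X\preceq\rho I$ with $\langle A_l,X\rangle=b_l$ for all $l$ can be written as a system with five terms and order $O(m+r)$. Its size and the loss of accuracy are polynomial in $m$, $r$, $\rho$ and the magnitude of the data.*

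The proof is in Section A.1 of the Supplement. An optimization problem with primal and dual solutions and no duality gap is covered by imposing both sets of constraints together with a zero gap.

**Definition 1** (SDP-hardness). *An operator $\mathcal P$ is SDP-hard if for every $s$ there is a constant $c$ with the following property. From a system (3) and $\epsilon\in(0,1)$ one can construct an input $x$ and an affine map $\mathcal R$ such that:*

1. *The matrices in $x$ have order at most $cn$. The norm of $x$ and the Lipschitz modulus of $\mathcal R$ are at most $(\kappa/\epsilon)^c$.*
2. *Forming $x$ and applying $\mathcal R$ take at most $c$ matrix sums, products, transpositions, scalings and block rearrangements.*
3. *If (3) is feasible and $\|y-\mathcal P(x)\|\le(\epsilon/\kappa)^c$, then $\mathcal R(y)$ is an $\epsilon$-solution.*

We write $a\lesssim b$ if $a\le\kappa^cb$ for a constant $c$ depending only on $s$, and on $f$ when it is present. A quantity of norm $\lesssim\delta$ is denoted by $O^*(\delta)$.

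Each construction below has a parameter $t\ge1$ and turns the exact output of $\mathcal P$ into an $O^*(1/t)$-solution. We then take $t=\lceil\kappa^c/\epsilon\rceil$. Inexact outputs are covered by the Lipschitz bound on $\mathcal R$.

The first step replaces (3) by a bounded number of equations $F_i^TZF_i=C_i$ in an unknown $Z\succeq0$. Adding zero terms if necessary, assume $s\ge3$. Put

$$k=\binom s2+3,\qquad J=\begin{bmatrix}0&I_s\\I_s&0\end{bmatrix}.$$

Let $U_1,\dots,U_{k-1}$ be, in this order, the matrices

$$\begin{bmatrix}I_s\\0\end{bmatrix},\quad\begin{bmatrix}0\\I_s\end{bmatrix},\quad\begin{bmatrix}I_s\\\Xi_{ab}\end{bmatrix},\qquad\Xi_{ab}=e_ae_b^T-e_be_a^T,\quad1\le a<b\le s.$$

For $i<k$ set $F_i=U_i\otimes I_n$ and $C_i=F_i^TF_i$. Stack the $L_j$ vertically into $L$ and the $R_j$ into $R$, and set

$$F_k=\begin{bmatrix}L&0\\0&R\end{bmatrix},\qquad C_k=\begin{bmatrix}L^TL&B\\B^T&R^TR\end{bmatrix}.$$

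Partition $Z\in\mathbb S^{2sn}$ into $n\times n$ blocks. Let $W(Z)\in\mathbb S^n$ be the average of the $2s$ blocks at the positions of the ones in $J$.

**Lemma 2.** *(a) If $W$ solves (3), then $Z^\circ=I+J\otimes W$ satisfies $0\preceq Z^\circ\preceq2I$ and $F_i^TZ^\circ F_i=C_i$ for all $i$.*

*(b) If $Z\succeq0$ and $\|F_i^TZF_i-C_i\|_F\le\delta$ for all $i$, then $W(Z)$ is an $O^*(\delta)$-solution of (3).*

*Proof.* Part (a) follows from $\|J\|_2=1$, $U_i^TJU_i=0$ and $L^T(I_s\otimes W)R=\sum_jL_j^TWR_j$.

For (b), we first show that the linear map $K\mapsto(U_i^TKU_i)_{i<k}$ on $\mathbb R^{2s\times2s}$ has kernel $\mathbb RJ$. The conditions for $i=1,2$ give $K=\left[\begin{smallmatrix}0&P\\Q&0\end{smallmatrix}\right]$. The others give $P\Xi_{ab}=\Xi_{ab}Q$ for all $a\ne b$. Applying this to $e_b$ shows that $Pe_a\in\operatorname{span}(e_a,e_b)$ for each $b\ne a$. As $s\ge3$, the matrix $P$ is diagonal, and by transposition so is $Q$. The $(a,b)$ entry now reads $P_{aa}=Q_{bb}$. Using $s\ge3$ again, $P=Q$ is a multiple of $I$.

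This linear map depends only on $s$. Hence, for a constant $c_s$ and every $K$,

$$\Big\|K-\frac{\langle J,K\rangle}{2s}J\Big\|_F^2\le c_s\sum_{i<k}\|U_i^TKU_i\|_F^2.$$

Write $Z-I=\sum_{a,b\le n}K^{ab}\otimes e_ae_b^T$ and sum this inequality over the matrices $K^{ab}$. The result is

$$Z=I+J\otimes W(Z)+O^*(\delta).$$

The least eigenvalue of $I+J\otimes W(Z)$ is $1-\|W(Z)\|_2$, so $Z\succeq0$ gives the norm bound. The upper right block of the $k$th equation gives the residual bound. □

The second step enforces all $k$ equations with one diagonal weight matrix. Let $F=[F_1,\dots,F_k]$ have $p$ columns, so that $p=O(n)$. Partition $p\times p$ matrices into $k\times k$ blocks accordingly. Since $[F_1,F_2]=I$, the matrix $E=[I_{2sn},0]^T$ satisfies $FE=I$. Define

$$N=I-EF,\qquad G=NN^T,\qquad C=\operatorname{diag}(C_1,\dots,C_k),\qquad S=\operatorname{diag}(tI,t^2I,\dots,t^kI).$$

Choose any $D=\operatorname{diag}(d_1I,\dots,d_kI)$ with

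$$t^{4i}\le d_i\le5t^{4i}.\tag{4}$$

The weights $v_{ij}=2t^{2i+2j}/(d_i+d_j)$ then satisfy $\frac15\le v_{ii}\le1$, while $0<v_{ij}\le2t^{-2}$ for $i\ne j$. Define $M\in\mathbb S^p$ by $M_{ij}=t^{i+j}(G_{ij}/v_{ij}-C_{ij})$, and consider

$$\Omega^\star=\arg\min_{\Omega\succeq0}\ \tfrac12\operatorname{Tr}(\Omega D\Omega)-\langle M,\Omega\rangle.\tag{5}$$

We will read a solution of (3) from the rescaled Lagrange multiplier

$$\Sigma^\star=S^{-1}\big[\tfrac12(D\Omega^\star+\Omega^\star D)-M\big]S^{-1}.\tag{6}$$

The optimality conditions of (5) say that $\Sigma^\star\succeq0$ and $\langle\Sigma^\star,S\Omega^\star S\rangle=0$. By the choice of $M$,

$$v_{ij}(\Sigma^\star_{ij}-C_{ij})+G_{ij}=(S\Omega^\star S)_{ij}.$$

The left-hand side is the gradient at $\Sigma^\star$ of the convex function

$$g(\Sigma)=\tfrac12\sum_{i,j}v_{ij}\|\Sigma_{ij}-C_{ij}\|_F^2+\langle G,\Sigma\rangle.$$

This gradient is positive semidefinite and orthogonal to $\Sigma^\star$. Therefore $\Sigma^\star$ minimizes $g$ over $\Sigma\succeq0$.

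Suppose (3) is feasible, and compare $\Sigma^\star$ with $F^TZ^\circ F$. The latter has diagonal blocks $C_i$, and it is orthogonal to $G$ because $FN=0$. Only its off-diagonal blocks contribute to $g$, so $g(\Sigma^\star)\lesssim t^{-2}$. Every term of $g(\Sigma^\star)$ is nonnegative. It follows that

$$\|\Sigma^\star_{ii}-C_i\|_F\lesssim1/t,\qquad\|(\Sigma^\star)^{1/2}N\|_F\lesssim1/t,\qquad\operatorname{Tr}\Sigma^\star\lesssim1.$$

For $Z=E^T\Sigma^\star E\succeq0$ we obtain

$$F^TZF=(I-N)^T\Sigma^\star(I-N)=\Sigma^\star+O^*(1/t).$$

The diagonal blocks give $F_i^TZF_i=C_i+O^*(1/t)$, and Lemma 2(b) applies. We have proved the following.

**Theorem 1.** *Suppose (3) is feasible and $D$ satisfies (4). With $\Sigma^\star$ defined by (5) and (6), the matrix $W(E^T\Sigma^\star E)$ is an $O^*(1/t)$-solution of (3). It is an affine function of $\Omega^\star$. The Lipschitz modulus of this function and $\|M\|_F$ are $\lesssim t^{O(k)}$.*

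**Remark 1.** That a few subspaces can encode complicated linear algebra is a classical idea [14]. Completeness of structured problems is known for linear equations [18] and for linear programming [10]. We know of no earlier result of this kind for the operators of Section 1.

## 3 Completeness of the proximity operator

We now transfer Theorem 1 to $\operatorname{prox}_\phi$. The function $\phi$ is linear on each cone $\{(\Omega,\Omega A):\Omega\succeq0\}$, and projection onto such a cone is a problem of the form (5). The next lemma shows that a proximity operator can imitate this projection.

**Lemma 3.** *Let $K$ be a closed convex cone in a Euclidean space. Let $\psi\ge0$ be closed, convex and zero on $K$, with $\operatorname{dist}(x,K)^2\le\beta\|x\|\psi(x)$ on its domain. Then for every $\gamma>0$ and $y$,*

$$\|\operatorname{prox}_{\gamma\psi}(y)-P_K(y)\|^2\le\frac{\beta\|y\|^3}{4\gamma}.$$

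*Proof.* Let $x=\operatorname{prox}_{\gamma\psi}(y)$ and $z=P_K(y)$. The proximity operator is nonexpansive and fixes $0$, so $\|x\|\le\|y\|$. Also $\|y-z\|\le\|y\|$. The two optimality conditions give

$$\langle y-x,z-x\rangle\le-\gamma\psi(x),\qquad\langle y-z,x-z\rangle\le\langle y-z,x-P_K(x)\rangle\le\|y\|\operatorname{dist}(x,K).$$

Their sum yields $\|x-z\|^2\le(\beta\|y\|^3\psi(x))^{1/2}-\gamma\psi(x)$. Maximize the right-hand side over $\psi(x)\ge0$. □

**Theorem 2.** *The operator $\operatorname{prox}_\phi$ is SDP-hard, even on inputs $(X,Y)$ with $Y$ square and diagonal.*

*Proof.* Take $A=S^2$ and $D=I+A^2$, which satisfies (4). Put

$$\psi(\Omega,H)=\phi(\Omega,H-\Omega A)=\phi(\Omega,H)-\langle A,H\rangle+\tfrac12\langle A^2,\Omega\rangle.$$

This function is nonnegative and vanishes on $K=\{(\Omega,\Omega A):\Omega\succeq0\}$. It satisfies $\|H-\Omega A\|_F^2\le2\|\Omega\|_2\psi(\Omega,H)$ on its domain, so Lemma 3 applies with $\beta=2$.

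The projection of $(M,0)$ onto $K$ minimizes $\frac12\|\Omega-M\|_F^2+\frac12\|\Omega A\|_F^2$ over $\Omega\succeq0$. Its first component is therefore the matrix $\Omega^\star$ of (5). On the other hand, completing the square and using homogeneity,

$$\operatorname{prox}_{\gamma\psi}(M,0)=\gamma\operatorname{prox}_\phi\big(\gamma^{-1}M-\tfrac12A^2,\ A\big).$$

The first component of this pair is within $(\|M\|_F^3/(2\gamma))^{1/2}$ of $\Omega^\star$. Take for $\gamma$ a sufficiently large fixed power of $t$ and apply Theorem 1. □

Thus $q$ columns suffice to encode any system of order proportional to $q$. The converse holds up to logarithms, however large $p$ is.

**Theorem 3.** *Let $(X,Y)\in\mathbb S^p\times\mathbb R^{p\times q}$, and let $\kappa\ge2$ bound $p$, $q$, $\|X\|_F$ and $\|Y\|_F$. Then $\operatorname{prox}_\phi(X,Y)$ can be computed to within $\epsilon\in(0,1)$ from an $(\epsilon/\kappa)^{O(1)}$-solution of one feasible system with $O(1)$ terms, size $\kappa^{O(1)}$, and order*

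$$O\big(q\log^2(\kappa/\epsilon)\big).$$

*The remaining work consists of two spectral decompositions of order $p+q$, one orthogonalization, and matrix products.*

The proof is given in Section A.2.

**Remark 2.** A standard interior-point method solves a system of order $n$ in $O(\sqrt n\log(\kappa/\epsilon))$ iterations. By Theorem 3, $O(\sqrt q\log^2(\kappa/\epsilon))$ Newton steps therefore suffice for $\operatorname{prox}_\phi$. The dimension $p$ enters this count only through the logarithm.

## 4 Applications

### 4.1 Hardness of related operators

We return to the problems of Section 1.1.

**Theorem 4.** *The solution maps of (1) and (2), restricted to positive diagonal $A$, are SDP-hard. For (2) this remains true when $A=\operatorname{diag}(I,\tau I)$.*

*Proof.* Let $\tau=t^{2k}$. In both cases we will have $I\preceq A\preceq\tau I$, and we apply Lemma 3 in the Euclidean norm $\|XA\|_F$.

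For (1), take $A=S^2$, $D=A^2$ and $Y=(M+\gamma I)A^{-1}$. Up to a constant, the objective is

$$\tfrac12\|XA\|_F^2-\langle M,X\rangle+\gamma\psi(X),\qquad\psi(X)=\|X\|_*-\operatorname{Tr}X.$$

The function $\psi$ is nonnegative and vanishes on the semidefinite cone, where the objective is that of (5). If $X=UP$ is a polar decomposition with $U$ orthogonal, then

$$\|X-P\|_F^2\le\|P\|_2\|(U-I)P^{1/2}\|_F^2=2\|X\|_2\psi(X).$$

So Lemma 3 holds with $\beta=2\tau^2$.

For (2), take $A=\operatorname{diag}(I_p,\tau I_p)$ and define

$$u_i=\frac{t^{2i}}\tau,\qquad a_i=\frac{1-u_i^2}{1+u_i^2},\qquad b_i=\frac{2u_i}{1+u_i^2},\qquad Q=\begin{bmatrix}\operatorname{diag}(a_iI)\\\operatorname{diag}(b_iI)\end{bmatrix}.$$

Then $Q^TQ=I_p$. The matrix $D=Q^TA^2Q$ satisfies (4), because $d_i=a_i^2+\tau^2b_i^2$ and $t^{2i}\le\tau b_i\le2t^{2i}$. Put $\Pi=QQ^T$ and $Y=[QMQ^T-\gamma(I-\Pi)]A^{-1}$. Up to a constant, the objective at $X\succeq0$ is

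$$\tfrac12\|XA\|_F^2-\langle QMQ^T,X\rangle+\gamma\psi(X),\qquad\psi(X)=\langle I-\Pi,X\rangle.$$

Set $\psi=\infty$ outside the semidefinite cone. Then $\psi$ vanishes on $\{Q\Omega Q^T:\Omega\succeq0\}$, where the objective is again that of (5). Moreover,

$$\|X-\Pi X\Pi\|_F^2\le4\|(I-\Pi)X\|_F^2\le4\|X\|_2\psi(X),$$

so Lemma 3 holds with $\beta=4\tau^2$.

In both cases the point $y$ of Lemma 3 has norm at most $\|M\|_F$. Take for $\gamma$ a large fixed power of $t$ and apply Theorem 1. □

Hardness is not special to the quadratic perspective. If $f$ is affine, then $\operatorname{prox}_{\phi_f}$ consists of two projections onto the semidefinite cone. The next result, proved in Section A.3, covers every other $f$.

**Theorem 5.** *For every non-affine operator convex function $f$ on $(0,\infty)$, both $\operatorname{prox}_{\phi_f}$ and $P_{\mathcal K_f}$ are SDP-hard. The reductions use only finitely many Taylor coefficients of $f$ at $1$.*

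### 4.2 Lower bounds

The reductions transfer known obstructions from general programs to these operators. The next two results are proved in Section A.4.

**Theorem 6.** *Let $\mathcal P$ be any operator of Theorems 2, 4 and 5, where $f$ has rational Taylor coefficients at $1$. Consider approximating $\mathcal P$ to within $1/b$ on inputs of order $p$ whose entries have numerators and denominators at most $b$ in absolute value.*

*(a) With $b$ written in binary, this problem is P-hard under NC reductions.*

*(b) Unless $\mathrm{PSPACE}=\mathrm{EXP}$, it cannot be solved in space, or in uniform parallel time, polynomial in $\log(pb)$.*

Linear equations can be solved in polylogarithmic parallel time [9]. The same holds for approximate projection onto the semidefinite cone, by the rational approximation in Section A.2. Part (b) therefore excludes any Newton or bisection scheme that takes polylogarithmically many such steps in polynomial working precision. For $q=1$, bisection on the scalar equation of [25] is exactly such a scheme.

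The last result needs no complexity assumption.

**Theorem 7.** *Let $\mathcal P$ be any operator of Theorems 2 and 4. There are a constant $c>0$ and rational inputs of arbitrarily large order $p$ whose output cannot be obtained from rational numbers by finitely many arithmetic operations, radicals, and extractions of roots of polynomials of degree below $2^{cp}$.*

Eigenvalue and singular value decompositions of order below $2^{cp}$ can be computed by these operations. Hence no finite formula built from them solves the Procrustes problem (2), even when $A$ has two distinct singular values.

## 5 Discussion

The scalar equation of [25] is the case $q=1$ of a general correspondence. Up to logarithmic factors and ordinary spectral computations, evaluating the operator with $q$ columns is equivalent to solving a semidefinite system of order $q$. An efficient routine that evaluates it to high accuracy on all inputs would be a general SDP solver.

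These are worst-case statements, and the hard inputs are ill-conditioned. They are consistent with methods whose cost is polynomial in the condition number, such as that of [15]. We have not tried to optimize the exponents. The Umegaki relative entropy is a perspective of a different kind and is not covered by Theorem 5. We leave the complexity of its proximity operator open.

---

# Supplement

## A Proofs

### A.1 Proof of Lemma 1

We use two devices, both of which are needed again in Section A.2.

**Packing** A bounded number of matrix unknowns of spectral norm at most $\rho$ fit into one $W$. An unknown $X\succeq0$ is stored as a diagonal block $2X/\rho-I$. A general unknown $K$ is stored as a diagonal block $\rho^{-1}\left[\begin{smallmatrix}0&K\\K^T&0\end{smallmatrix}\right]$. Several matrix equations are stacked block-diagonally, with zero padding. For $\epsilon\le1$, an $\epsilon$-solution returns unknowns of norm at most $2\rho$, and the semidefinite ones are $\succeq-\rho\epsilon I$.

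**Traces** Partition $\{1,\dots,r\}$ into intervals $I_l$, and write $\operatorname{Tr}_lY=\sum_{j\in I_l}Y_{jj}$. Let $N_1=\operatorname{diag}(1,\dots,r)$. Let $N_2=\sum e_je_{j+1}^T$, summed over those $j$ for which $j$ and $j+1$ lie in the same interval. We claim that all $\operatorname{Tr}_lY$ vanish if and only if

$$Y=[N_1,K_1]+[N_2,K_2]$$

for some $K_1,K_2$, and that we may then take $\|K_i\|_F\le r\|Y\|_F$.

Both $N_i$ commute with the coordinate projection onto $I_l$, so $\operatorname{Tr}_l$ annihilates both commutators. Conversely, the choice $(K_1)_{ab}=Y_{ab}/(a-b)$ for $a\ne b$ produces the off-diagonal part of $Y$. The choice $K_2=\sum_{j<r}(Y_{11}+\dots+Y_{jj})e_{j+1}e_j^T$ produces the diagonal, since the partial sums vanish at the ends of the intervals. This proves the claim.

Now write $A_l=\sum_{j\in I_l}u_jv_j^T$, and collect the vectors as the columns of $U$ and $V$. Then $\langle A_l,X\rangle=\operatorname{Tr}_l(U^TXV)$. Choose a diagonal $B$ with $\operatorname{Tr}_lB=b_l$. The constraints become the five-term equation

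$$U^TXV-[N_1,K_1]-[N_2,K_2]=B.$$

A residual of norm $\epsilon$ violates each original constraint by at most $\sqrt r\epsilon$. Packing $X$, $K_1$ and $K_2$, each scaled by its own bound, completes the proof. □

### A.2 Proof of Theorem 3

**Duality** This step follows [5, 25]. The function $\phi$ is the support function of $\{(V,Z):V+\frac12ZZ^T\preceq0\}$ [6]. Put

$$\bar X=\begin{bmatrix}-X&Y/\sqrt2\\Y^T/\sqrt2&I_q\end{bmatrix},\qquad E=\begin{bmatrix}0\\I_q\end{bmatrix},\qquad N(M)=\bar X-EME^T\quad(M\in\mathbb S^q).$$

Let $U^\star$ be the projection of $\bar X$ onto $\{U\succeq0:E^TUE=I\}$. By Moreau's decomposition and a Schur complement,

$$\operatorname{prox}_\phi(X,Y)=(X+U^\star_{11},\ Y-\sqrt2U^\star_{12}).$$

Since $U=I$ is strictly feasible, $U^\star=N(M^\star)_+$ for a minimizer $M^\star$ of $\operatorname{Tr}M+\frac12\|N(M)_+\|_F^2$. From $E^TN(M^\star)E=I-M^\star$ we get $M^\star=E^TN(M^\star)_-E\succeq0$. Comparison with $M=0$ then gives $\operatorname{Tr}M^\star\le\frac12\|\bar X\|_F^2\lesssim1$.

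Projections are firmly nonexpansive, so every $M$ satisfies

$$\|N(M)_+-U^\star\|_F^2\le\langle I-E^TN(M)_+E,\ M-M^\star\rangle.\tag{A.1}$$

**Compression** We use a classical rational approximation of $|x|$ [24, Ch. 25]. For $0<|x|\le1$,

$$\frac{2x^2e^y}{x^2+e^{2y}}=|x|\operatorname{sech}(y-\log|x|)\le2e^{-|y|}.$$

Poisson summation gives $h\sum_{j\in\mathbb Z}\operatorname{sech}(jh-a)=\pi+O(e^{-\pi^2/h})$, uniformly in $a$. Take $h=d^{-1/2}$, sum the left-hand side above over $y=jh$ with $|j|\le d$, and multiply by $h/\pi$. The result approximates $|x|$ on $[-1,1]$ within $O(e^{-\sqrt d})$.

After rescaling, we obtain a function $r$ with $|r(x)-x_+|\le\delta$ on $[-\rho,\rho]$. It is an affine function plus a linear combination of $O(\log^2(\rho/\delta))$ fractions $(x-z_j)^{-1}$ with nonreal poles.

Let the columns of $Q$ be an orthonormal basis for the span of the columns of $E$ and of the real and imaginary parts of all $(\bar X-z_jI)^{-1}E$. There are $O(q\log^2(\rho/\delta))$ of them. Put $\hat X=Q^T\bar XQ$, $\hat E=Q^TE$ and $\hat N(M)=\hat X-\hat EM\hat E^T$.

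We now use the exactness property of rational Krylov spaces; compare [4]. For $N=N(M)$ and $z=z_j$, the resolvent identity gives

$$(N-zI)^{-1}E=(\bar X-zI)^{-1}E\,[I+ME^T(N-zI)^{-1}E].$$

The left-hand side therefore equals $QV$ for some $V$. Multiplying by $Q^T(N-zI)$ shows that $V=(\hat N-zI)^{-1}\hat E$. Since $E=Q\hat E$, we conclude that $E^Tr(N)E=\hat E^Tr(\hat N)\hat E$. Consequently

$$\|E^TN(M)_+E-\hat E^T\hat N(M)_+\hat E\|_2\le2\delta\quad\text{whenever }\|N(M)\|_2\le\rho.\tag{A.2}$$

**The small system** Seek $U,\Lambda,M\succeq0$ and a $2\times2$ block matrix $T\succeq0$ such that

$$U-\Lambda=\hat N(M),\qquad\hat E^TU\hat E=I,\qquad T_{12}=U,\qquad T_{22}=I,$$

$$\operatorname{Tr}(T_{11}-\hat XU+\hat EM\hat E^T)=0.$$

Under the first two equations, $\langle U,\Lambda\rangle=\|U\|_F^2-\langle\hat X,U\rangle+\operatorname{Tr}M$. We have $\hat E^T\hat E=\hat E^T\hat X\hat E=I$, so the duality argument applies to $(\hat X,\hat E)$. It supplies a solution with $U=\hat N(M)_+$, $\Lambda=\hat N(M)_-$ and $T_{11}=U^2$, all of norm $\lesssim1$.

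By Section A.1, this is a feasible system with $O(1)$ terms and the asserted size. The bounds on the unknowns do not depend on $Q$. We may therefore fix $\rho\lesssim1$ in advance so that (A.2) applies to any returned $M$.

Take a $\delta$-solution, and add $O^*(\delta)I$ to the unknowns to make them semidefinite. The equations still hold up to $O^*(\delta)$. From $\operatorname{Tr}([I,-U]\,T\,[I,-U]^T)\ge0$ we get $\operatorname{Tr}T_{11}\ge\|U\|_F^2-O^*(\delta)$, and hence $\langle U,\Lambda\rangle\lesssim\delta$. With $V=U-\Lambda$,

$$\|U-V_+\|_F^2=\langle U-V_+,\Lambda-V_-\rangle\le\langle U,\Lambda\rangle\lesssim\delta.$$

Thus $\hat E^T\hat N(M)_+\hat E=I+O^*(\delta^{1/2})$. By (A.2) and (A.1), $N(M)_+=U^\star+O^*(\delta^{1/4})$, so $\delta=(\epsilon/\kappa)^{O(1)}$ suffices. The two spectral decompositions are those of $\bar X$ and $N(M)$. □

### A.3 Proof of Theorem 5

Every operator convex function on $(0,\infty)$ has a representation

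$$f(1+x)=f(1)+f'(1)x+\int_{[0,1]}\frac{x^2}{1+ux}\,d\mu(u)$$

with $\mu$ a finite nonnegative measure. This is the representation in [19] after a change of variable. Since $f$ is not affine, $\mu\ne0$. Writing $K=H-\Omega$ and $\Omega_u=\Omega+uK\succ0$, we have

$$\Phi_f(\Omega,H)=f(1)\Omega+f'(1)K+\int K\Omega_u^{-1}K\,d\mu(u).\tag{A.3}$$

**Construction** Let $F_i$, $C$, $p$ and $Z^\circ$ be as in Section 2. Choose signs $\sigma_{hi}$, for $h\le\ell$ and $i\le k$, that form $k$ columns of a Hadamard matrix of order $\ell<2k$. Put

$$\Gamma_h=[\sigma_{h1}F_1,\dots,\sigma_{hk}F_k]^T,\qquad\Gamma=[\Gamma_1,\dots,\Gamma_\ell].$$

The $i$th diagonal block of $\sum_h\Gamma_hZ_h\Gamma_h^T$ is $F_i^T(\sum_hZ_h)F_i$. If every $Z_h$ equals $Z^\circ/\ell$, the off-diagonal blocks cancel and the sum is $C$. Define

$$T=\begin{bmatrix}I_p&\Gamma\\0&t^{-1}I\end{bmatrix},\qquad\Lambda=\operatorname{diag}(0,I,2I,\dots,\ell I),\qquad A=t^{-2}T^{-T}\Lambda T^T,\qquad\hat C=\begin{bmatrix}C&0\\0&0\end{bmatrix}.$$

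The blocks of $\Lambda$ are numbered $0,\dots,\ell$ and have orders $p,2sn,\dots,2sn$. We have $\|T\|_F\lesssim1$ and $\|T^{-1}\|_F\lesssim t$, so $A=O^*(1/t)$. Take $t$ large enough that $\|A\|_2\le\frac12$.

Set $\Delta=T^{-1}\Omega T^{-T}$ and $A_u=A(I+uA)^{-1}$, and define

$$\psi(\Omega,H)=\operatorname{Tr}\Delta_{00}+\int\|\Omega_u^{-1/2}(K-\Omega_uA_u)\|_F^2\,d\mu(u).$$

Expanding the square and using (A.3) shows that $\psi=\operatorname{Tr}\Phi_f+\langle a,\cdot\rangle$ for a fixed pair $a$ of symmetric matrices. We will use the identities

$$(K-\Omega_uA_u)(I+uA)=K-\Omega A,\qquad\Omega A=t^{-2}T\Delta\Lambda T^T.\tag{A.4}$$

On positive definite pairs, consider

$$g(\Omega,H)=t^8\psi(\Omega,H)+\tfrac12\|\Omega-\hat C\|_F^2+\tfrac12\|H-\hat C\|_F^2.$$

By strong convexity and homogeneity, every minimizing sequence converges to

$$t^8\operatorname{prox}_{\phi_f}\big(t^{-8}(\hat C,\hat C)-a\big).\tag{A.5}$$

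**The infimum is small** Take $\Delta=\operatorname{diag}(0,Z^\circ/\ell,\dots,Z^\circ/\ell)+\nu I$ with $\nu>0$. Let $\Omega=T\Delta T^T$ and $H=\Omega+\Omega A$. Since $\Delta$ commutes with $\Lambda$, the matrix $H$ is symmetric and positive definite. By (A.4), $\psi=p\nu$. As $\nu\to0$, both $\Omega$ and $H$ tend to matrices of the form $\hat C+O^*(1/t)$. Hence $\inf g\lesssim t^{-2}$.

**Recovery** Suppose $g(\Omega,H)\lesssim t^{-2}$. Then $\Omega$ and $H$ are $\hat C+O^*(1/t)$, so $\|\Omega_u\|_2\lesssim1$. Also $\psi\lesssim t^{-10}$. The first identity in (A.4), together with $\mu\ne0$, gives $K-\Omega A=O^*(t^{-5})$. Since $K$ is symmetric, the second identity gives

$$\Delta\Lambda-\Lambda\Delta=t^2T^{-1}(\Omega A-A^T\Omega)T^{-T}=O^*(1/t).$$

The off-diagonal blocks of $\Delta$ are therefore $O^*(1/t)$. So is $\Delta_{00}\succeq0$, whose trace is at most $\psi$. The upper left block of $\Omega=T\Delta T^T$ now yields

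$$\sum_{h\ge1}\Gamma_h\Delta_{hh}\Gamma_h^T=C+O^*(1/t).$$

Thus $Z=\sum_{h\ge1}\Delta_{hh}\succeq0$ satisfies the hypothesis of Lemma 2(b) with $\delta\lesssim1/t$. This conclusion passes to the limit (A.5).

It remains to form $a$. Its integral part is a power series in $A$ and $A^T$ whose coefficients are moments of $\mu$. Up to sign, these are Taylor coefficients of $f$. Truncation after degree $11$ changes $a$ by $O^*(t^{-12})$. By nonexpansiveness it changes (A.5) by $O^*(t^{-4})$, and $Z$ by $O^*(t^{-2})$. This proves the claim for $\operatorname{prox}_{\phi_f}$.

For $P_{\mathcal K_f}$, minimize

$$g(\Omega,H)+t^8\operatorname{Tr}\big(\Theta-\Phi_f(\Omega,H)\big)+\tfrac12\|\Theta-f(1)\hat C\|_F^2$$

subject to $\Theta\succeq\Phi_f(\Omega,H)$. The terms $\operatorname{Tr}\Phi_f$ cancel, so this is a projection problem. At the comparison point used above, (A.3) and (A.4) give

$$\Phi_f=f(1)\Omega+f'(1)\Omega A+\int\Omega AA_u\,d\mu(u)=f(1)\Omega+O^*(1/t).$$

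Taking $\Theta=\Phi_f$ there shows that the infimum is again $\lesssim t^{-2}$. The added terms are nonnegative, so recovery and truncation apply unchanged. □

### A.4 Proofs of Theorems 6 and 7

All scalars in our reductions are fixed rational functions of $t$. The reductions therefore run in NC, and they preserve a polynomial bound on the common denominator of the data.

*Proof of Theorem 6.* (a) We use the usual encoding of circuits by linear programs; compare [11]. Give each of $m$ gates a variable in $[0,1]$, and fix the inputs. Impose $x_g=1-x_i$ at a NOT gate. At an AND gate impose $x_g\le x_i$, $x_g\le x_j$ and $x_g\ge x_i+x_j-1$. If these constraints hold within $\epsilon$, induction shows that every variable is within $3^m\epsilon$ of its Boolean value. Place the variables and slacks on the diagonal of $X$ in Lemma 1, and apply the reduction with $\epsilon=2^{-O(m)}$.

(b) Feige and Kilian [13] proved that every language in EXP has a refereed game. This is a zero-sum game of polynomial length between two players with perfect recall, run by a randomized polynomial-time referee with private coins and channels. Its value is at least $2/3$ on members of the language and at most $1/3$ on nonmembers.

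In sequence form [17], the value is $\max_x\min_zx^TGz$ over $x,z\ge0$ with $Px=a$ and $Qz=d$. For an input of length $m$, the dimensions and the common denominator are at most $N=2^{\operatorname{poly}(m)}$. The entries lie in $[-1,1]$ and are computable in space $\operatorname{poly}(m)$. Consider

$$x\ge0,\qquad Px=a,\qquad Q^Ty\le G^Tx,\qquad d^Ty\ge\tfrac23.\tag{A.6}$$

For a member, (A.6) has a solution with entries bounded by $N^{O(1)}$: take an optimal $x$ and obtain $y$ by backward induction. For a nonmember there are similarly bounded $z\ge0$ and $u$ with $Qz=d$, $Gz\le P^Tu$ and $a^Tu\le\frac13$. The chain

$$d^Ty=z^TQ^Ty\le x^TGz\le u^TPx=a^Tu$$

then shows that (A.6) cannot hold even within $N^{-c}$, for a suitable constant $c$.

Apply Lemma 1 and the reduction with $p,b\le N^{O(1)}$, and test whether the returned point satisfies (A.6) within $N^{-c}$. If $\mathcal P$ can be approximated in space polynomial in $\log(pb)$, each of these stages uses space $\operatorname{poly}(m)$. So does their composition, and the language is in PSPACE. Finally, uniform parallel time can be simulated in polynomially related space. □

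The last proof uses Galois theory, as Bajaj [3] did for geometric optimization. Large algebraic degree is known for general SDP [20]. The point here is that it survives our limiting reduction.

*Proof of Theorem 7.* Let $\ell=2^m\ge8$, and let $\alpha$ be the positive root of $x^\ell-x-1$. This polynomial has Galois group $S_\ell$ over $\mathbb Q$ [21]. The SDP

$$\max\ x_0\quad\text{subject to}\quad x_j\ge x_{j-1}^2\quad(1\le j\le m),\qquad x_m\le1+x_0$$

is strictly feasible and attains the optimal value $\alpha$. Its primal constraints, dual constraints and zero-gap equation have $O(m)$ nonzero coefficients. Lemma 1 gives a feasible rational system of order $O(m)$ in which a fixed rational affine function of $W$ equals $\alpha$ at every solution.

Apply the reduction with real parameter $t$, so that $p=O(m)$. Let $\xi(t)$ be the value of this affine function at the returned $W$. The function $\xi$ is semialgebraic over $\mathbb Q$, and $\xi(t)\to\alpha$ as $t\to\infty$ by compactness. For all large $t$ we therefore have $P(t,\xi(t))=0$, with $P\in\mathbb Q[t,z]$ irreducible. Let $\mathcal G$ be the Galois group of $P$ over $\mathbb Q(t)$.

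Embed the splitting field of $P$ in the field of Puiseux series in $1/t$. The expansion of $\xi$ is one of the roots. We obtain a valuation above $t=\infty$ whose residue field contains $\alpha$. This residue field is normal over $\mathbb Q$, and its Galois group is a quotient of the decomposition subgroup of $\mathcal G$ [22, Ch. I, §7]. Hence the alternating group $A_\ell$ is a quotient of a subgroup of $\mathcal G$.

By Hilbert's irreducibility theorem [23, Ch. 3], there are arbitrarily large integers $t_0$ for which $P(t_0,z)$ is irreducible with Galois group $\mathcal G$. For such $t_0$ the input of $\mathcal P$ is rational, and $\xi(t_0)$ is a rational affine function of the output.

Suppose the output lay in a tower over $\mathbb Q$ whose steps are radical or of degree below $\ell$. The Galois group of the normal closure of this tower has a subnormal series whose factors are solvable or embed in $S_{\ell-1}$. It also has $\mathcal G$ as a quotient. The simple group $A_\ell$ would thus be a quotient of a subgroup of one factor. This is impossible, since $A_\ell$ is not solvable and $\ell!/2>(\ell-1)!$. As $\ell\ge2^{cp}$ for a constant $c>0$, the theorem follows. □
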